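Claude

*Autonomous unpublished manuscript*

Probability Theory/Statistics

# Inadmissibility near the Kaplan–Meier estimator in large samples, and the minimax cost of smoothing

**Abstract**

Let $\widehat F_n$ be the Kaplan–Meier estimator of a distribution function (df) $F$, and take as risk the expected uniform error on a fixed interval $[0,T]$. Let $F$ be arbitrary, atoms being allowed, and let the unknown censoring df $G$ satisfy $1-G(T)\ge n^{-0.01}$. We prove that, for $n$ larger than an absolute constant, every estimator that stays within $n^{-0.99}$ of $\widehat F_n$ is inadmissible. Thus no correction of order $1/n$ makes $\widehat F_n$ admissible. The improvement obtained is very small, and is strict only at laws with many atoms. We also treat continuous $F$, with $G=\Phi\circ F$ for a fixed absolutely continuous $\Phi$ that is smaller than 1 on $[0,1)$. In that model, for every $n$, no estimator with continuous paths is minimax for the uniform error on the half-line.

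**Résumé**

**Inadmissibilité au voisinage de l'estimateur de Kaplan–Meier pour les grands échantillons, et coût minimax du lissage.** Pour l'erreur uniforme sur $[0,T]$, $F$ quelconque, $1-G(T)\ge n^{-0{,}01}$ et $n$ assez grand, aucun estimateur situé à distance au plus $n^{-0{,}99}$ de celui de Kaplan–Meier n'est admissible. Pour $F$ continue et un profil de censure absolument continu fixé, inférieur à 1 sur $[0,1[$, aucun estimateur continu n'est minimax sur la demi-droite.

## Version française abrégée

La loi de Chung–Smirnov ne distingue pas l'estimateur de Kaplan–Meier de sa version lissée [10]. Nous comparons donc les estimateurs à $n$ fixé, pour la même norme.

Le Théorème 2.1 exhibe, pour $n$ grand, un voisinage de $\widehat F_n$ sans estimateur admissible. La censure y est inconnue mais non presque totale, et $F$ peut avoir des atomes. La preuve montre qu'une loi a priori devrait satisfaire deux familles d'inégalités incompatibles. Le Théorème 2.2 montre que, pour un profil de censure fixé, imposer la continuité à l'estimateur augmente strictement le risque minimax, même si $F$ est indéfiniment dérivable.

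## 1. Introduction

Let $X_1,\dots,X_n$ be independent nonnegative lifetimes with df $F$. Let $C_1,\dots,C_n$ be independent censoring times with values in $[0,\infty]$ and df $G$, independent of the lifetimes. One observes $Z_i=\min(X_i,C_i)$ and $\delta_i=\mathbb 1_{\{X_i\le C_i\}}$. Write $Y_n(t)=\#\{i:Z_i\ge t\}$ and $\Delta_n(t)=\#\{i:Z_i=t,\ \delta_i=1\}$. The Kaplan–Meier [4] estimator (KME) is given by

$$1-\widehat F_n(t)=\prod_{u\le t}\Big(1-\frac{\Delta_n(u)}{Y_n(u)}\Big),\qquad t<Z_{(n)}=\max_i Z_i .$$

Its definition for $t\ge Z_{(n)}$ will play no role.

Ould-Saïd and Yazourh-Benrabah [10] showed that, under smoothness and bandwidth conditions, a kernel-smoothed KME obeys the same Chung–Smirnov law as $\widehat F_n$. Lemdani and Ould-Saïd [6] found a second-order advantage of smoothing in mean squared error. Two questions lie behind these comparisons. Can the KME be improved in the uniform norm without assumptions on $F$, and is a slight correction all that is needed? And if $F$ is known to be smooth, is anything lost by using only smooth estimators?

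For quadratic losses and arbitrary $F$, the empirical df is admissible (Cohen and Kuo [2], Brown [1]), and so is the KME (Meeden, Ghosh, Srinivasan and Vardeman [8]). Phadia and Yu [11] treat weighted quadratic losses on restricted parameter sets. For the uniform norm, Brown [1] obtained definitive results only in discrete problems with small samples. For continuous $F$ and no censoring, Friedman, Gelman and Phadia [3] found the best invariant estimator, a step function, and Yu and Phadia [14] proved that it is minimax. Zieliński [15] observed that kernel estimators with a nonrandom bandwidth do not converge uniformly over continuous $F$, and that a random bandwidth repairs this.

In this Note we show that, for large $n$ and unknown censoring that is not nearly total, a whole neighbourhood of the KME consists of inadmissible estimators. Its radius exceeds $1/n$ by a power of $n$. We then show that, for a fixed censoring profile, no method of smoothing attains the minimax risk.

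## 2. Results

Fix $0<T<\infty$ and put $\|f\|_T=\sup_{0\le t\le T}|f(t)|$. An estimator $H$ is a measurable function of the sample whose values are nondecreasing right-continuous functions from $[0,T]$ to $[0,1]$. Its risk is

$$\mathcal R_T(H;F,G)=\mathbb E\|H-F\|_T .$$

Estimators on $[0,\infty)$ and their risk $\mathcal R_\infty$ are defined in the same way.

We use two classical bounds. First, the empirical df of $m$ independent observations from any law deviates uniformly from its mean by more than $u$ with probability at most $2e^{-2mu^2}$ (the DKW inequality [7]). Second, by Komlós, Major and Tusnády [5], a unit Poisson process $\Pi_0$ and a Brownian motion $W$ can be coupled so that

$$\mathbb E\sup_{u\le y}|\Pi_0(u)-u-W(u)|\le C\log y,\qquad y\ge2. \tag{1}$$

**Theorem 2.1.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, and let $H$ be an estimator such that*

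$$\|H-\widehat F_n\|_T\le n^{-0.99}\quad\text{on every sample with } Y_n(T)\ge n/2 \text{ and } Z_{(n)}>T. \tag{2}$$

*Then there is an estimator $H^*$, depending on neither $F$ nor $G$, such that*

$$\mathcal R_T(H^*;F,G)\le \mathcal R_T(H;F,G)$$

*for every $F$ and every $G$ with $1-G(T)\ge n^{-0.01}$. The inequality is strict whenever $F(T)<1$ and $F$ has an atom at each point of a certain finite subset of $(0,T]$.*

**Theorem 2.2.** *Let $\Phi:[0,1]\to[0,1]$ be nondecreasing and absolutely continuous, with $\Phi(0)=0$ and $\Phi(u)<1$ for $u<1$. For every $n\ge1$ there are numbers $v_n<v_n'$, depending on $\Phi$, such that:*

(a) *some step estimator $H$ has $\mathcal R_\infty(H;F,\Phi\circ F)=v_n$ for all continuous $F$;*

(b) *every estimator $H$ with continuous paths has $\sup_F\mathcal R_\infty(H;F,\Phi\circ F)\ge v_n'$, where $F$ ranges over the df's with a compactly supported $C^\infty$ density.*

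**Remarks.**

1. Condition (2) holds for the KME. It also holds for the posterior mean [13] under a Dirichlet prior whose parameter $\alpha$ has total mass $|\alpha|\le n^{0.01}/6$. Indeed, its hazard measure is $(\mathrm d\alpha(t)+\Delta_n(t))/(\alpha[t,\infty)+Y_n(t))$. When $Y_n(T)\ge n/2$, this is within $6|\alpha|/n$ in total variation on $[0,T]$ of the hazard measure of the KME.
2. The exponents in Theorem 2.1 are not optimized, and $H^*$ is not meant for practical use. We make no claim for the class of all $G$ at a fixed $n$.
3. Kernel estimators need not satisfy (2). They are covered by Theorem 2.2(b), with any nonnegative kernel and any positive data-driven bandwidth. The choices $\Phi=0$ and $\Phi(u)=1-(1-u)^\beta$ give uncensored data and proportional hazards censoring. We do not estimate the size of $v_n'-v_n$.
4. The separation argument below goes back to Stein [12], and the weights $\hat\lambda$ are the usual inverse censoring weights. The reduction to invariant rules in Theorem 2.2 is in the spirit of [14]. For this use of Ramsey's theorem, see [9].

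**Proof of Theorem 2.1.** We modify $H$ in finitely many ways, on samples where nearly all deaths occur at $T$. If no mixture of the modifications improves on $H$, some prior makes all of them unprofitable. All but one of them then force the marginal weight of a sample to vary slowly with its number of survivors. The last one forces it to vary very fast.

The letters $c,C$ denote positive absolute constants, and $n$ is large. We write $\|\cdot\|=\|\cdot\|_T$ and $|f|_\circ=\sup_{t<T}|f(t)|$. Measures are identified with their cumulative functions.

*Step 1. The modifications.* Put $\eta=n^{-0.01}$, $q=\lfloor n^{1/1000}\rfloor$ and

$$A=q^{35},\quad a=q^{62},\quad L=q^{65},\quad N=3q^{100},\quad \sigma=q^{103},\quad D=q^{170},\quad r=q^{740}.$$

Fix $0<z_0<\dots<z_{L+1}<T$. Let $Q$ put mass $A$ at each of $z_1,\dots,z_L$, and mass $N/3$ at each of $z_0,z_{L+1}$. Its total mass is $N$.

For a function $f$ on $[0,T]$, set $f^\sharp(t)=nf(t)$ for $t<T$, and $f^\sharp(T)=n(1-f(T))$. Then $n\|H-F\|=\|H^\sharp-F^\sharp\|$. We write functions on $[0,T]$ as pairs, made of the restriction to $[0,T)$ and the value at $T$.

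A *state* is a pair $(j,\theta)$. Here $j$ is one of

$$j_0=q^{51},\qquad j_1=q^{63},\qquad j_2=2j_1,\qquad j_3=3j_1,$$

and $\theta$ belongs to the geometric progression of $q^{50}+1$ terms from $\theta_0=q^{-68}$ to $\theta_1=q^{-1}$.

Call an individual a *survivor* if $X>T$ and $C\ge T$, which is an observable event. For a given state, consider the samples that consist, in the order of the indices, of:

- $r$ *auxiliary* observations, each censored before $T$ or a death at $T$;
- one observation with $Z>T$;
- $N$ deaths in nondecreasing order, with counting measure $Q$;
- $j$ survivors;
- $s\le D$ *free* observations, each a death before $T$ or a survivor;
- deaths at $T$ for all remaining indices.

Let $\Pi$ be the counting measure of the free deaths and $k$ the number of free survivors. Let $\hat g(t)$ be the fraction of auxiliary observations with $Z\ge t$, and put $\hat\lambda(t)=\max(\hat g(T)/\hat g(t),\eta)$, with $0/0=1$. On these samples define

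$$\psi_{j,\theta}=\frac{n^{j+s}}{s!}\,2^{-k}\prod_{\text{free deaths }t}(1-\theta)\hat\lambda(t),\qquad V=(Q+\Pi,\ j+k),\qquad U=\Big(\frac{\Pi}{1-\theta},\ 2k\Big).$$

On all other samples put $\psi_{j,\theta}=0$.

When $\psi_{j,\theta}>0$ we have $Y_n(T)\ge n-r-2D$. Since $Dr/n\to0$, the product formula gives $\|\widehat F_n^\sharp-V\|\le2$. Hence, by (2),

$$\|H^\sharp-V\|\le q^{11}/2. \tag{3}$$

The modification attached to the state is defined by

$$H_{j,\theta}^\sharp=U+4N\,\mathbb 1_{\{s=D\}} .$$

We add one more modification. Let $\psi_0$ be $\psi_{j_0,\theta_0}$ multiplied by the indicator of the event

$$k=0,\quad\text{and}\quad (Q+\Pi)\{z_i\}\ge\sigma/100\ \text{ for at least } L/2 \text{ indices } 1\le i\le L. \tag{4}$$

Put $H_0^\sharp=H^\sharp+\mathbb 1_{\{T\}}$.

Let $\iota$ run over the states and the symbol $0$. When $\psi_\iota>0$, both $H^\sharp$ and $H_\iota^\sharp$ take values in $[0,3D]$. In particular $H_\iota$ is nondecreasing with values in $[0,1]$. Define

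$$J_\iota(F,G)=\mathbb E\Big[\psi_\iota\big(\|H^\sharp-F^\sharp\|-\|H_\iota^\sharp-F^\sharp\|\big)\Big],\qquad w(F,G)=\sum_{j,\theta}\mathbb E\psi_{j,\theta}.$$

Then $|J_\iota|\le3Dw$. For the allowed $G$, we have $w>0$ exactly when $F(T)<1$ and $F$ has atoms at $z_0,\dots,z_{L+1},T$.

The closed convex hull of the vectors $(J_\iota/w)_\iota$, over the allowed pairs with $w>0$, is compact. Suppose that it misses the nonpositive orthant. By separation, there are $p_\iota\ge0$ such that $\sum p_\iota J_\iota>0$ whenever $w>0$. The $\psi_\iota$ are bounded, so we can scale the $p_\iota$ to have $\sum p_\iota\psi_\iota\le1$. By convexity of the norm, the estimator

$$H^*=H+\sum_\iota p_\iota\psi_\iota\,(H_\iota-H)$$

then proves the theorem.

Otherwise, for every $\varepsilon>0$ there is a finitely supported measure $\pi$ on the allowed pairs with $w>0$ such that

$$\int w\,\mathrm d\pi=1,\qquad \int J_\iota\,\mathrm d\pi\le\varepsilon\quad\text{for all }\iota. \tag{5}$$

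We show that (5) is impossible when $\varepsilon$ is small enough in terms of $n$.

*Step 2. An exact Poisson representation.* Let $\vartheta$ denote $(F,G)$ together with the auxiliary observations. Put $g(t)=\mathbb P(C\ge t)$, and define a measure $\mu$ on $[0,T)$ and numbers $y,x,\nu$ by

$$\mathrm d\mu(t)=\frac{\hat\lambda(t)g(t)}{g(T)}\,\frac{n\,\mathrm dF(t)}{F\{T\}},\qquad y=\mu(T-),\qquad x=\frac{n(1-F(T))}{F\{T\}},\qquad \nu=(1-\theta)y+\frac x2 .$$

Under $\mathsf P$, let $\Pi$ be a Poisson process with intensity $(1-\theta)\mu$, and let $k$ be an independent Poisson variable with mean $x/2$. The total count $s$ is then Poisson with mean $\nu$. Let $\mathsf P'$ be $\mathsf P$ conditioned on $s\le D$.

A death at $t<T$, a death at $T$ and a survivor have probabilities $g(t)\,\mathrm dF(t)$, $g(T)F\{T\}$ and $g(T)(1-F(T))$. Multiplying these gives, for bounded $f$,

$$\mathbb E[\psi_{j,\theta}f]=\int w_{j,\theta}(\vartheta)\,\mathsf E'[f]\,\mathrm d\varpi_{F,G},\qquad w_{j,\theta}(\vartheta)=x^j\sum_{s\le D}\frac{\nu^s}{s!}. \tag{6}$$

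Here $\varpi_{F,G}$ is a multiple of the conditional law of the auxiliary observations, and it does not depend on the state. The order of the free observations and the exact data of the survivors are extra randomness under $\mathsf P'$. The estimator $H$ may depend on them, but we only use (3).

Call $\vartheta$ *remote* if $\|F^\sharp\|>q^{260}$. Otherwise call it *regular* if $\|\hat g-g\|\le q^{-280}$, and *exceptional* if not. For regular $\vartheta$ we have $\hat\lambda g/g(T)=1+O(q^{-270})$ and $F\{T\}=1-O(q^{-740})$, so

$$\|F^\sharp-(\mu,x)\|\le1. \tag{7}$$

Let $M(j,\theta)$ be the total mass of the measure $w_{j,\theta}\,\mathrm d\varpi_{F,G}\,\mathrm d\pi$. Let $P_{j,\theta}$ be its normalization, a probability law for $\vartheta$, with expectation $E_{j,\theta}$. We claim that

$$P_{j,\theta}(\text{exceptional})\le e^{-D}. \tag{8}$$

Fix a pair $(F,G)$ that is not remote. The conditional law of an auxiliary $Z$ is within $1-F\{T\}$, in total variation, of the law of $\min(C,T)$. By the DKW inequality, exceptional data have conditional probability at most $2\exp(-q^{180}/2)$. Moreover $\eta\le\hat\lambda g/g(T)\le1/\eta$, so $w_{j,\theta}$ varies with the auxiliary data by a factor at most $\eta^{-2D}$. This proves (8).

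*Step 3. The gain in one state.* Fix a state and put

$$\gamma(\vartheta)=\mathsf E'\big[\|H^\sharp-F^\sharp\|-\|H_{j,\theta}^\sharp-F^\sharp\|\big],\qquad \bar y=N/\theta,\qquad \rho=\theta\sqrt{\bar y}.$$

Note that $|\gamma|\le3D$, $\rho\ge q^{16}$ and $\sqrt{\bar y}\le2q^{84}$. The bias of $V$ under $\mathsf P$ is described by

$$b=Q-\theta\mu,\qquad b_T=|j-x/2|,\qquad \beta=\max(|b|_\circ,b_T).$$

Call a regular $\vartheta$ *near* if $\beta\le\kappa\sqrt{\bar y}$, and *far* otherwise. The absolute constant $\kappa\ge1$ is chosen below. For near $\vartheta$,

$$|\mu-Q/\theta|_\circ=o(\bar y),\qquad x\le N,\qquad \nu=o(D). \tag{9}$$

Let $B(t)=W(\mu(t))$, where $W$ is a Brownian motion, and define

$$\Gamma=\mathsf E\max(|B+b|_\circ,b_T)-\mathsf E\max(|B|_\circ,b_T).$$

By symmetry and convexity, $\Gamma\ge0$. We prove that

$$\gamma\ge\sqrt{\bar y}\ \text{ if $\vartheta$ is remote or far},\qquad \gamma\ge\Gamma-C\rho\ \text{ if $\vartheta$ is near}. \tag{10}$$

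First let $\vartheta$ be remote. Then $\nu\ge q^{249}$, so $\mathsf P'(s<D)\le D/\nu\le q^{-79}$. Since $\|F^\sharp\|>6D$, both losses come from underestimating $F^\sharp$. When $s=D$, (3) gives $H^\sharp_{j,\theta}\ge H^\sharp+2N$. Hence $\gamma\ge2N(1-q^{-79})-3Dq^{-79}\ge N$.

Next let $\vartheta$ be regular with $\nu>D/2$. Put $m=\max(x,y)\in[2\nu/3,2\nu]$. Given $s$, the free points are independent and identically distributed. Jensen's inequality and the DKW inequality give

$$\mathsf E\big[\|V-(\mu,x)\|\,\big|\,s\big]\ge m\Big(1-\frac{(1-\theta)s}{\nu}\Big)-N,\qquad \mathsf E\big[\|U-(\mu,x)\|\,\big|\,s\big]\le m\Big|1-\frac s\nu\Big|+C\sqrt s .$$

Also $\mathsf E's\ge D/3$ and $\mathsf E'(s-\nu)^+\le\sqrt D$. With (3) and (7) we get $\gamma\ge\frac29\theta D-C(N+\sqrt D)$. This exceeds $N$, because $\theta D\ge q^{102}$.

Finally let $\vartheta$ be regular with $\nu\le D/2$. The event $s\ge D$ contributes $o(1)$ to the expectations, so

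$$\gamma\ge\mathsf E\|V-(\mu,x)\|-\mathsf E\|U-(\mu,x)\|-q^{11}. \tag{11}$$

Suppose that $\vartheta$ is far. The first expectation is at least $\beta$, and by Doob's inequality the second is at most $C(\sqrt y+\sqrt x)$. We have $y\le\bar y+\beta/\theta$, $x\le\bar y+2\beta$ and $\beta\theta\ge\rho\to\infty$. The second expectation is therefore at most $C\sqrt{\bar y}+o(\beta)$. For $\kappa$ large enough, this gives (10).

Suppose that $\vartheta$ is near, and let $S=\Pi-(1-\theta)\mu$. By (1) and Brownian scaling, we can couple $S$ with $B$, independently of $k$, so that

$$\mathsf E|S-B|_\circ+\mathsf E|S/(1-\theta)-B|_\circ\le C\rho .$$

By Jensen's inequality in $k$, the first expectation in (11) is at least $\Gamma+\mathsf E|B|_\circ-C\rho$. For $u\ge0$ we have $\mathsf E(u-|B|_\circ)^+\le u\,\mathsf P(|W(y)|\le u)\le u^2/\sqrt y$. Taking $u=|2k-x|$, we bound the second expectation by $\mathsf E|B|_\circ+2x/\sqrt y+C\rho$. By (9), $x/\sqrt y\le C\rho$. This proves (10).

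Call $\vartheta$ *good* for the state if it is near and $\Gamma\le q\rho$. If $M(j,\theta)\ge\varepsilon$, then (5) gives $E_{j,\theta}\gamma\le1$. By (8) and (10),

$$\sqrt{\bar y}\,P_{j,\theta}(\text{remote or far})+E_{j,\theta}[\Gamma;\ \text{near}]\le C\rho .$$

Since $\rho/\sqrt{\bar y}\le1/q$, Markov's inequality yields

$$P_{j,\theta}(\text{good})\ge1-C/q\qquad\text{whenever } M(j,\theta)\ge\varepsilon. \tag{12}$$

*Step 4. A Brownian estimate.* Let $W_1,W_2$ be independent Brownian motions. Let $K_1,K_2\subset[0,1]$ be closed, with $K_1\cap[0,1/4]\neq\emptyset$ and $0\in K_2$, and put $m_i=\max_{K_i}W_i$. We show that, for $0<\alpha\le1/4$,

$$\mathsf P\big(|m_1-m_2|\le3\alpha,\ W_1(1)\le-1,\ W_2(1)\le-1\big)\ge c\alpha. \tag{13}$$

Let $d$ be the larger of $\alpha^2$ and $\max(K_1\cap[0,1/4])$. By the reflection principle, the event $\{m_2\le\sqrt d,\ W_2(1)\le-1\}$ has probability at least $c\sqrt d$. Condition on $W_2$ in this event, and put $m=\max(m_2,\alpha)\in[\alpha,\sqrt d]$. It suffices to prove that

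$$\mathsf P\big(|m_1-m|\le2\alpha,\ W_1(1)\le-1\big)\ge c\alpha/\sqrt d. \tag{14}$$

If $d=\alpha^2$, it is enough that $|W_1|\le\alpha$ on $[0,\alpha^2]$ and $W_1\le-1$ on $[1/4,1]$. This has probability at least $c$.

Otherwise let $p=\min(K_1\cap[m^2,d])$. Let $\mathcal B$ be the event that $W_1(1)\le-1$ and

$$W_1\le m\ \text{ on }[0,m^2],\qquad -3\sqrt p\le W_1\le0\ \text{ on }[p,2p],\qquad W_1\le0\ \text{ on }[p,4d]\cup[1/4,1].$$

Then $\mathsf P(\mathcal B)\ge c\sqrt{p/d}$. To see this, use the Markov property at times $2p$ and $4d$, requiring in addition $W_1(2p)\le-\sqrt p$ and $W_1(4d)\le-2\sqrt d$. The first and last stages have probability at least $c$. By reflection, the middle one has probability at least $c\sqrt{p/d}$.

Let $h$ be the tent function with support $[0,2p]$ and $h(p)=1$. On $\mathcal B$, the 1-Lipschitz function $\lambda\mapsto\max_{K_1}(W_1+\lambda h)$ is at most $m$ at $0$ and at least $m$ at $4\sqrt p$. It is therefore within $\alpha$ of $m$ on a subset of $[0,4\sqrt p]$ of length at least $\alpha$. For $0\le\lambda\le4\sqrt p$, the Cameron–Martin factor

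$$\exp\big(-\lambda(2W_1(p)-W_1(2p))/p-\lambda^2/p\big)$$

is at least $c$ on $\mathcal B$. Averaging over $\lambda$, we find that the probability in (14) is at least $c\alpha p^{-1/2}\mathsf P(\mathcal B)$. This proves (14), and hence (13).

*Step 5. Properties of good parameters.* We prove that a good $\vartheta$ satisfies

$$|N-\theta y|\le q^{51}. \tag{15}$$

When $\theta=\theta_0$, we also prove the following.

(i) An interval of length $a^2$ contains $\mu(z_i)$ for at most $10a/A$ indices $1\le i\le L$.

(ii) We have $\mu\{z_i\}>\sigma/64$ for at least $L/2$ indices $1\le i\le L$.

(iii) We have $\mathsf P(|Q+\Pi-\mu|_\circ\le40a)\ge\exp(-Cq^{44})$.

Adjoin the left limits $t-$ to the index set $[0,T)$, so that suprema are attained. Put

$$R=\max(|B|_\circ,b_T),\qquad \Xi=\max(|B+b|_\circ,b_T)+\max(|B-b|_\circ,b_T)-2R .$$

Then $\Xi\ge0$ and $\mathsf E\,\Xi=2\Gamma$. For any indices $t_1,t_2$ and signs $\varsigma_1,\varsigma_2$,

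$$\Xi\ge|\varsigma_1b(t_1)-\varsigma_2b(t_2)|-\big(R-\varsigma_1B(t_1)\big)-\big(R-\varsigma_2B(t_2)\big). \tag{16}$$

*Proof of (15).* Put $z=z_{L+1}$ and $\beta_0=|b(T-)|=|N-\theta y|$. The path of $B$ before $z$, its jump at $z$, and $B'=B-B(z)$ on $[z,T)$ are independent. By (9), the jump has variance $(1/3+o(1))\bar y$, and $y-\mu(z)=o(\bar y)$.

On $[z,T)$, the function $b$ is affine in $\mu(t)\in[\mu(z),y]$. So on one of the two end quarters of this interval, say $I$, it has constant sign and $|b|\ge\beta_0/2$. Both endpoints of the interval are values of $\mu$. Hence, for either sign $\varsigma$, with probability at least $c$ the maximum of $\varsigma B'$ is attained in $I$ and $\sup|B'|\le\sqrt{\bar y}$.

With probability at least $c$, the number $R_0=\sup_{t<z}|B(t)|$ lies between $(\kappa+1)\sqrt{\bar y}$ and $(\kappa+2)\sqrt{\bar y}$. Write $R_0=\varsigma_1B(t_1)$. Choose $\varsigma_2$ so that $|\varsigma_1b(t_1)-\varsigma_2b|\ge\beta_0/2$ on $I$. On the event of the previous paragraph with $\varsigma=\varsigma_2$, let $t_2$ be a maximizer with $\mu(t_2)\in I$.

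Given both paths, the jump puts $\varsigma_2B(t_2)$ in $[R_0,R_0+\beta_0/4]$ with probability at least $c\beta_0/\sqrt{\bar y}$. In that case $R=\varsigma_2B(t_2)$, and (16) gives $\Xi\ge\beta_0/4$. Thus $c\beta_0^2/\sqrt{\bar y}\le\Gamma\le q\rho$. This means $\beta_0^2\le CqN$, which proves (15).

*Localization.* From now on $\theta=\theta_0$, so that $\bar y=3q^{168}$, $\theta\sigma=A$ and $\Gamma\le2q^{17}$. Take $v=\mu(z_i)$ with $1\le i\le L$. By (9), $v\in[\bar y/4,3\bar y/4]$. Let $\ell\le\bar y/q$ and $I_v=[v-\ell,v+\ell]$.

Let $\mathcal E$ be an event of probability at least $q^{-20}$, determined by the increments of $W$ on $I_v$, on which $W(v\pm\ell)\le W(v)-\sqrt\ell$. Then

$$\mathsf P\Big(\mathcal E,\ \ R=\max_{\mu(t)\in I_v}B(t),\ \ W<W(v)\text{ on }[0,y]\setminus I_v\Big)\ge c\,\frac{\ell}{\bar y}\,\mathsf P(\mathcal E). \tag{17}$$

Indeed, we may discard the event that $W$ oscillates by more than $\sqrt{\bar y}$ on $I_v$, which has probability $O(e^{-cq})$. We then impose two conditions.

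- On $[v+\ell,y]$, the process $W-W(v+\ell)$ stays in $(-\sqrt{\bar y},\sqrt\ell)$.
- On $[0,v-\ell]$, the process $W-W(v-\ell)$ stays in $(-(\kappa+4)\sqrt{\bar y},\sqrt\ell)$, and at time $0$ it is below $-(\kappa+3)\sqrt{\bar y}$.

They are independent of each other and of $\mathcal E$. Each has probability at least $c\sqrt{\ell/\bar y}$, as one sees for the second by reversing time. They imply $W(v)>(\kappa+3)\sqrt{\bar y}$ and $W\ge-\sqrt{\bar y}$ on $[0,y]$, and (17) follows.

*Proof of (i).* If (i) fails, there are $i<i'$ with $\mu(z_{i'})-\mu(z_i)\le a^2$ and

$$b(z_{i'})-b(z_i)\ge10a-\theta a^2\ge9a .$$

Apply (17) with $v=\mu(z_i)$ and $\ell=2a^2$. In addition to the condition at $v\pm\ell$, let $\mathcal E$ require $W\le W(v)+a$ on $I_v$ and $W\ge W(v)-a$ on $[v,v+a^2]$. Then $\mathsf P(\mathcal E)\ge c$, and (16) gives $\Xi\ge6a$ on the event in (17). Hence $\Gamma\ge ca^3/\bar y\ge cq^{18}$, a contradiction.

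*Proof of (ii).* Put $\ell=\sigma/16$, and call $i$ *thin* if $\mu\{z_i\}\le\ell/4$. For a thin $i$, take $v=\mu(z_i)$ and apply (13) to

$$W_1(u)=\frac{W(v-\ell u)-W(v)}{\sqrt\ell},\qquad W_2(u)=\frac{W(v+\ell u)-W(v)}{\sqrt\ell},\qquad \alpha=\frac{A}{24\sqrt\ell}.$$

Here $K_1$ and $K_2$ correspond to the indices $t\le z_i-$ and $t\ge z_i$, respectively, with $\mu(t)\in I_v$.

By (17), we obtain an event $\mathcal E_i$ of probability at least $cA\sqrt\ell/\bar y$. On $\mathcal E_i$, every maximizer $t$ of $B$ has $\mu(t)\in I_v$. Moreover, there are $t_i^-\le z_i-$ and $t_i^+\ge z_i$ with $\mu(t_i^\pm)\in I_v$ and $B(t_i^\pm)\ge R-A/8$.

Suppose that exactly $m\ge1$ of these events occur, with smallest index $i$ and largest index $i'$. Their intervals have a common point, so $\mu(t_{i'}^+)-\mu(t_i^-)\le4\ell$. By (16),

$$\Xi\ge mA-4\theta\ell-A/4\ge mA/2 .$$

Hence $2\Gamma\ge\frac A2\sum_{i\text{ thin}}\mathsf P(\mathcal E_i)$. If more than $L/2$ indices were thin, we would get $\Gamma\ge cLA^2\sqrt\sigma/\bar y\ge cq^{18.5}$, a contradiction.

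*Proof of (iii).* For $u\ge0$, let $h(u)$ be the sum of $A\,\#\{1\le i\le L:\mu(z_i)\le u\}$ and of two linear ramps. The ramps have height $N/3$ and rise over the intervals $[\mu(z-),\mu(z)]$, for $z=z_0$ and $z=z_{L+1}$. By (9) their slopes are at most $2\theta$. By (i), $|h\circ\mu-Q|_\circ\le10a$, and $h(u)-\theta u$ oscillates by at most $12a$ on any interval of length $a^2$.

Write $\Pi=\Pi_1\circ\mu$, where $\Pi_1$ is a Poisson process of rate $1-\theta$. Consider $\Pi_1(u)+h(u)-u$ on consecutive intervals of length $a^2$. If it starts such an interval in $[-a,a]$, then with probability at least $c$ it stays in $[-30a,30a]$ and ends in $[-a,a]$. This follows from Donsker's theorem. At most $Cq^{44}$ intervals cover $[0,y]$, which proves (iii).

*Step 6. Comparison of the states.* Suppose that $M(j,\theta)\ge\varepsilon$. Let $\theta'=\theta e^{\pm\tau}$ be a neighbour of $\theta$ in the progression, where $\tau=67q^{-50}\log q$. For good $\vartheta$, (6), (9) and (15) give

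$$w_{j,\theta'}\ge\tfrac12e^{-(\theta'-\theta)y}\,w_{j,\theta},\qquad (\theta'-\theta)y=\pm\tau N+O(q\log q).$$

Therefore, by (12),

$$(\theta')^NM(j,\theta')\ge e^{-Cq\log q}\,\theta^NM(j,\theta). \tag{18}$$

When $\theta=\theta_1$, a near $\vartheta$ has $|j-x/2|\le Cq^{50.5}$, so $j\le x\le3j$. Since $w_{j',\theta}=x^{j'-j}w_{j,\theta}$, we get for each of the four values of $j'$

$$M(j',\theta_1)\ge\tfrac12\min\big(j^{\,j'-j},(3j)^{j'-j}\big)\,M(j,\theta_1). \tag{19}$$

The masses $M(j,\theta)$ add up to 1, and the moves in (18) and (19) lead from any state to any other. Start from a state of largest mass. If $\varepsilon$ is small enough, repeated use of (18) and (19) bounds every mass below by a positive number that depends only on $n$. We may thus assume that $\varepsilon\le e^{-L}M(j,\theta)$ for all states, so that (12), (18) and (19) hold in all states.

By (18), $\theta^NM(j,\theta)$ varies with $\theta$ by a factor at most $\exp(q^{52})$. Write $M_j=M(j,\theta_0)$. Then (19) gives

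$$M_{j'}\ge e^{-3q^{52}}\min\big(j^{\,j'-j},(3j)^{j'-j}\big)\,M_j. \tag{20}$$

In particular,

$$E_{j_2,\theta_0}[x^{j_1}]=\frac{M_{j_3}}{M_{j_2}}\le e^{3q^{52}}(9j_1)^{j_1},\qquad E_{j_2,\theta_0}[x^{-j_1}]=\frac{M_{j_1}}{M_{j_2}}\le e^{3q^{52}}j_1^{-j_1}.$$

Let $\mathcal G$ be the set of $\vartheta$ that are good for $(j_2,\theta_0)$ and have $j_1/2\le x\le10j_1$. Markov's inequality and (12) give

$$P_{j_2,\theta_0}(\mathcal G)\ge1/2. \tag{21}$$

*Step 7. The contradiction.* Passing from $H$ to $H_0$ changes the loss $\|H^\sharp-F^\sharp\|$ by at most 1. We compare the possible increase with the possible decrease.

An increase requires $\|H^\sharp-F^\sharp\|\le H^\sharp(T)+1\le j_0+q^{11}$. This cannot happen for remote $\vartheta$. For regular $\vartheta$ it implies $\|V-(\mu,x)\|\le2j_0$. If this can occur together with (4) and $s\le D$, there are two consequences.

- We have $x\le3j_0$ and $y\le N+D+2j_0$. Hence $\nu\le D$ and $\mathsf P(s\le D)\ge1/2$.
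- At least $L/2$ indices $i$ have $\mu\{z_i\}\ge\sigma/200$. For each of them, $\Pi\{z_i\}$ must lie in a given interval of length $8j_0$. These events are independent, and each has probability at most $Cj_0/\sqrt\sigma=Cq^{-1/2}$.

Together with (8), this shows that increases of the loss lower $\int J_0\,\mathrm d\pi$ by at most

$$\big(2(Cq^{-1/2})^{L/2}+e^{-D}\big)M_{j_0}\le e^{-L}M_{j_0}.$$

Now let $\vartheta\in\mathcal G$, and suppose that $k=0$ and $|Q+\Pi-\mu|_\circ\le40a$. Then $s\le D$, and (4) holds by (ii). By (3) and (7), $H^\sharp$ underestimates $F^\sharp$ at $T$ by at least $j_1/3$, while its error before $T$ is at most $41a$. So the loss decreases by 1. By (iii), this event has $\mathsf P'$-probability at least $\exp(-x/2-Cq^{44})$.

Since $w_{j_0,\theta_0}=x^{j_0-j_2}w_{j_2,\theta_0}$, (21) and (20) show that these decreases contribute at least

$$\tfrac12M_{j_2}\,(10j_1)^{-j_2}\exp(-5j_1-Cq^{44})\ge e^{-q^{64}}M_{j_0}.$$

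Recalling that $L=q^{65}$, we obtain

$$\int J_0\,\mathrm d\pi\ge\big(e^{-q^{64}}-e^{-L}\big)M_{j_0}>e^{-L}M_{j_0}\ge\varepsilon .$$

This contradicts (5), and Theorem 2.1 follows. ∎

**Proof of Theorem 2.2.** The notation of the previous proof is no longer in force. Put $U_i=F(Z_i)$. For every continuous $F$, the pair $(U_i,\delta_i)$ has the density

$$f(u,1)=1-\Phi(u),\qquad f(u,0)=(1-u)\Phi'(u).$$

Let $\boldsymbol\delta$ list the indicators in increasing order of the $Z_i$. Consider the arrays $d$ with

$$0\le d_0(\boldsymbol\delta)\le\dots\le d_n(\boldsymbol\delta)\le1,\qquad \boldsymbol\delta\in\{0,1\}^n .$$

To $d$ we attach the step estimator equal to $d_i(\boldsymbol\delta)$ at the times $t$ for which exactly $i$ observations are at most $t$. With $U_{(0)}=0$ and $U_{(n+1)}=1$, its loss is

$$\Lambda(d)=\max_{0\le i\le n}\max\big(d_i-U_{(i)},\ U_{(i+1)}-d_i\big).$$

Let $v_n$ be the minimum of $\mathbb E\Lambda(d)$, which proves (a). Let $v_n'$ be the minimum under the constraint $d_0=d_1$. Both minima exist by compactness.

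*The inequality $v_n<v_n'$.* We show that every array with $d_0=d_1$ can be strictly improved on the event $\boldsymbol\delta=(1,\dots,1)$. This event has positive probability, and given it the $U_{(i)}$ have a positive density on the open simplex.

If $d_0\ge1/2$ or $d_0=d_n$, then $\Lambda\ge1/2$. The vector $(\frac12-h,\frac12+h,\dots,\frac12+h)$ has loss $\frac12-h$ when $2h\le U_{(1)}\le1-2h$, and loss at most $\frac12+h$ otherwise. It is therefore better for small $h>0$.

In the remaining case $d_0=\dots=d_i<d_{i+1}$ for some $1\le i<n$, and $d_0<1/2$. The term $d_i-U_{(i)}$ is almost surely smaller than $d_0\le\Lambda$. So the right derivative of $\Lambda$ in $d_i$ is almost surely nonpositive. It equals $-1$ when $U_{(i)}$ is close to 0 and $U_{(i+1)}$ is close to 1, since $U_{(i+1)}-d_i$ is then the only maximal term. A small increase of $d_i$ thus lowers the risk.

*Proof of (b).* Let $H$ have continuous paths. By averaging over permutations of the sample, we may assume that it is symmetric.

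Let $\zeta$ be uniform on $[0,1]$. Independently, let $V_1,\dots,V_n$ be independent with a $C^\infty$ density supported in $[1,2]$. For positive integers $k_1>\dots>k_n$, and $k$ distinct from them, put

$$h(k;k_1,\dots,k_n;\boldsymbol\delta)=\mathbb E\,H\big(\zeta+4^{-k};\ (\zeta+4^{-k_l}V_l,\delta_l)_{l\le n}\big).$$

Fix $\varepsilon>0$. By Ramsey's theorem, there are an infinite set $\mathcal N$ of integers and numbers $d_i(\boldsymbol\delta)\in[0,1]$ such that, for all arguments in $\mathcal N$,

$$|h(k;k_1,\dots,k_n;\boldsymbol\delta)-d_i(\boldsymbol\delta)|\le\varepsilon,\qquad i=\#\{l:k_l>k\}. \tag{22}$$

Since $H$ is nondecreasing, $d_i\le d_{i+1}+2\varepsilon$.

Keep $k_2,\dots,k_n$ fixed and let $k,k_1\to\infty$. The vector $(\zeta,\zeta+4^{-k_2}V_2,\dots,\zeta+4^{-k_n}V_n)$ has a density. The vector of observed times is its translate by an independent vector that tends to zero, so it converges to it in total variation. The distance from the evaluation point to the first observation also tends to zero, uniformly. By continuity of the paths and dominated convergence, $h$ has the same limit whether $k>k_1$ or $k<k_1$. Hence $|d_0-d_1|\le2\varepsilon$.

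Choose $M$ elements of $\mathcal N$. Given $\zeta$, let $F$ be the equal mixture of the laws of $\zeta+4^{-k}V_1$ over these elements. It has a compactly supported $C^\infty$ density. Its components have disjoint supports, and at the points $\zeta+4^{-k}$ it takes the values $0,1/M,\dots,(M-1)/M$.

Replace $f(\cdot,\delta)$ by its averages over the intervals $[(l-1)/M,l/M]$. As $M\to\infty$, this changes the law of the sample by $o(1)$ in total variation, uniformly in $\zeta$. After the replacement, given the component labels $k_l$ and the indicators, the observed times have the law of $(\zeta+4^{-k_l}V_l)_{l\le n}$. The labels are distinct with probability tending to one.

Bound the loss from below by its maximum over the points $\zeta+4^{-k}$ of the unoccupied components. Apply Jensen's inequality over $\zeta$ and the $V_l$, use (22), and let $M\to\infty$. This gives

$$\sup_F\mathcal R_\infty(H;F,\Phi\circ F)\ge\mathbb E\Lambda(d)-\varepsilon .$$

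Finally let $\varepsilon\to0$ along a sequence for which $d$ converges. The limiting array is nondecreasing and has $d_0=d_1$, so the supremum is at least $v_n'$. ∎
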